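# Phase-only Compressive Sensing at the Gaussian Rate with Logarithmically Many Fourier Masks

Claude

*Autonomous unpublished manuscript*

Abstract—**We show that subsampled Fourier transforms can replace Gaussian matrices in phase-only compressive sensing if the signal is first modulated by $O(\log N)$ random masks, where $N$ is its dimension. At fixed accuracy and confidence, $O(K\log(eN/K))$ phases in total suffice for all $K$-sparse signals simultaneously. With Gaussian masks, these phases form a stable angle embedding. With Gaussian masks, or bounded masks having the same first two moments, a convex program recovers every real $K$-sparse signal exactly within a positive scale factor, and is stable under noise and inexact sparsity. Complex signals are also recovered if the mask modulus is not constant. For other signal models, the number of phases is governed by the squared Gaussian width, as it is for Gaussian matrices. Conversely, any masks need to number $\Omega(\log N)$ to embed 2-sparse signals with small distortion, or to recover 5-sparse signals stably from one-dimensional Fourier phases under magnitude-weighted noise.**

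## I. Introduction

Compressive sensing (CS) acquires a signal using a number of measurements determined by its structure [1], [2]. Its sharpest guarantees concern Gaussian matrices, which are expensive to store, apply and build. Much of its practical impact comes from similar guarantees for subsampled Fourier transforms, which arise physically and have fast algorithms.

Boufounos [3] proposed keeping only the phase of each complex measurement. He proved that Gaussian phases preserve the angles between all sparse signals, formulated a convex reconstruction program, and conjectured that many other ensembles would work, including subsampled Fourier transforms. The Gaussian theory has since advanced considerably. Exact recovery was established for a fixed signal in [4] and for all sparse signals in [5]. Uniform stability at the optimal rate appears in [6], and phase transitions in [7]. To our knowledge, all published exact recovery guarantees for this program require Gaussian matrices. The more general condition in [8] yields approximate recovery.

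A guarantee for all sparse signals cannot hold for the plain Fourier transform. The sequences $(1,3,1)$ and $(0,1,0)$ have the same phase at every frequency, an instance of the classical ambiguity described in [9]. A natural remedy, familiar from coded diffraction imaging, is to multiply the signal by a few masks before transforming it.

In this paper we determine the cost of that remedy. Logarithmically many random masks restore both the angle embedding and uniform exact recovery, with the same order of measurements as a Gaussian matrix. The resulting matrix is applied with $O(\log N)$ FFTs. We also show that this order of masks is necessary, both for accurate embeddings and for stable recovery in the noise model of Section III-C.

Masks have been studied extensively in the complementary problem of magnitude-only recovery. There, polylogarithmically many random masks recover a fixed signal [10], [11], and $O(\log N)$ designed masks determine every signal up to a global phase [12]. Structured matrices have also been used for 1-bit CS with restricted sparsity [13], for dithered binary embeddings [14], and for linear embeddings of general sets with additional logarithmic factors [15].

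The closest technical predecessor is the work of Cherapanamjeri and Nelson [16]. They showed that Lipschitz statistics of masked Hadamard transforms are close to their Gaussian values, uniformly over the unit ball, using $O(\log^5N)$ Gaussian masks at fixed accuracy and confidence. Our main tool reduces this to $O(\log N)$ and also covers bounded masks. Its proof groups coordinates by magnitude, a standard device (see, e.g., [17]), and uses summation by parts to avoid a loss from the number of groups. The passage to recovery follows the linearization of [3], [4] and the idea of Mendelson's small-ball method [18].

Section II fixes notation and lists the tools we use. Section III presents the acquisition model and the results, and Section IV proves them. Section V discusses what remains open.

## II. Background

### A. Phase-Only Compressive Sensing

For $\mathbf A\in\mathbb C^{M\times N}$, the measurements are
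$$\mathbf z=\mathbf{Ax},\qquad \mathbf y=\angle(\mathbf z),$$
with the convention $\angle 0=0$. For two nonzero signals with phases $\mathbf y,\mathbf y'$, let
$$d_\angle(\mathbf x,\mathbf x')=\frac1\pi\arccos\frac{\Re\langle \mathbf x,\mathbf x'\rangle}{\|\mathbf x\|_2\|\mathbf x'\|_2},\qquad
d_{\mathbf A}(\mathbf x,\mathbf x')=\frac1{\pi M}\sum_m\left|\angle e^{i(y_m-y_m')}\right|.$$
The matrix is an *$\epsilon$-stable angle embedding* of a set if $|d_{\mathbf A}-d_\angle|\le\epsilon$ for all pairs of its nonzero elements. A Gaussian matrix embeds the real $K$-sparse signals with $O(\epsilon^{-2}K\log(N/(\epsilon K)))$ rows [3].

We measure the size of a set $\mathcal T\subset\mathbb C^N$ by its Gaussian width
$$w(\mathcal T)=E\sup_{\mathbf v\in\mathcal T}\Big|\sum_n\gamma_nv_n\Big|,$$
where the $\gamma_n$ are independent standard complex Gaussians. The unit vectors with $\|\mathbf v\|_1\le4\sqrt K$ form a set with $w^2\le CK\log(eN/K)$ [19]. We write $\sigma_K(\mathbf x)$ for the $\ell_1$ distance from $\mathbf x$ to the $K$-sparse vectors.

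### B. Probabilistic Tools

We use the following standard results, in which $p\ge2$.

**(T1)** Let $\xi$ have independent complex entries, either standard Gaussian or bounded by a constant. If $\Phi$ is convex and $\kappa$-Lipschitz, then $\Phi(\xi)\le E\Phi+C\kappa\sqrt p$ with probability at least $1-e^{-p}$ [20, Thm. 5.6], [21, Thm. 2.1.13].

**(T2)** For standard Gaussian $\xi$ and smooth $\Phi$, we have $\|\Phi-E\Phi\|_{L^p}\le C\sqrt p\,\big\||\nabla\Phi|\big\|_{L^p}$ [22]. For arbitrary independent entries, suppose that $\sum_k(\Phi(\xi)-\Phi(\xi^{(k)}))^2\le v$ whenever each $\xi^{(k)}$ differs from $\xi$ only in entry $k$. Then $|\Phi-E\Phi|\le\sqrt{2vp}$ with probability at least $1-2e^{-p}$ [20, Thm. 6.7].

**(T3)** If $\zeta_n$ are independent and centered, with subgaussian norms at most $\sigma$, then $E\sup_{\mathbf v\in\mathcal T}|\sum_n\zeta_nv_n|\le C\sigma w(\mathcal T)$ [19, Sec. 8.6].

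**(T4)** Let $\xi_1,\dots,\xi_M$ be independent, and let $\Delta=\sup_f|\sum_m(f(\xi_m)-Ef(\xi_m))|$ over a class of real functions. If $|f|\le b$ and $\sum_m\operatorname{Var}f(\xi_m)\le v$ throughout the class, then
$$\Delta\le2E\Delta+C(\sqrt{vp}+bp)$$
with probability at least $1-e^{-p}$ [23]. Symmetrization gives two bounds on $E\Delta$.

- For indicators of a class of VC dimension $d\ge1$, we have $E\Delta\le C\sqrt{dM}$ [19, Sec. 8.3].
- Suppose $f=\phi(f_1,\dots,f_4)$, where $\phi$ is a fixed 1-Lipschitz function and the class of real tuples contains zero. Then $E\Delta\le C\sum_kE\sup|\sum_mr_mf_k(\xi_m)|$, where the $r_m$ are independent random signs [24].

## III. Phase-Only Sensing with Masked Fourier Transforms

### A. Signal Acquisition

Let $\mathbf H=(h_{tn})\in\mathbb C^{N\times N}$ satisfy $|h_{tn}|=1$ and $\mathbf H^H\mathbf H=N\mathbf I$. Examples are the DFT in any dimension and the Hadamard transform.

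We draw $L$ masks whose entries $g_{\ell n}$ are independent copies of a variable $g$ with
$$Eg=0,\qquad Eg^2=0,\qquad E|g|^2=1. \tag{1}$$
We assume that $g$ is either standard complex Gaussian or bounded. For example, it may be uniform on $\{\pm1,\pm i\}$. The masked transform is
$$Z_{\ell t}(\mathbf x)=\sum_ng_{\ell n}h_{tn}x_n .$$
The total number of measurements $M$ is a multiple of $L$, and
$$(\mathbf{Ax})_m=Z_{\ell_mt_m}(\mathbf x). \tag{2}$$
Each mask is used $M/L$ times. The frequencies $t_m$ are uniform and independent of each other and of the masks.

Throughout, $N\ge2$ and $\epsilon,\delta\in(0,1/2]$. Positive constants $c,C$ depend only on the law of $g$ and may change from line to line. We set
$$\lambda=\log(NL/\delta).$$

For a test function $\phi:\mathbb C^2\cong\mathbb R^4\to\mathbb R$, consider the average over all masks and frequencies,
$$F_\phi(\mathbf x,\mathbf x')=\frac1{LN}\sum_{\ell,t}\phi\big(Z_{\ell t}(\mathbf x),Z_{\ell t}(\mathbf x')\big).$$
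Our first theorem controls this average for all signals at once, sparse or not.

**Theorem 3.1:** Let $\phi$ be smooth, with $\phi$ and its derivatives up to order three bounded in norm by 1. Suppose $\lambda\le L$. With probability at least $1-\delta$,
$$\sup_{\|\mathbf x\|_2,\|\mathbf x'\|_2\le1}|F_\phi(\mathbf x,\mathbf x')-EF_\phi(\mathbf x,\mathbf x')|\le C(\lambda/L)^{1/4}.$$
For Gaussian masks the bound improves to $C(\lambda/L)^{1/2}$, and no bound on third derivatives is needed.

### B. Stable Angle Embedding

With Gaussian masks, each row of (2) is a Gaussian vector, so the expected phase distance equals the angle. Rows that share a mask are dependent, and Thm. 3.1 controls that dependence.

**Theorem 3.2:** Let the masks be Gaussian, with $L\ge C\epsilon^{-6}\log(N/(\epsilon\delta))$. If
$$M\ge C\epsilon^{-2}K\log(eN/K),$$
then with probability at least $1-\delta$, $\mathbf A$ is an $\epsilon$-stable angle embedding of all $K$-sparse signals in $\mathbb C^N$. The same conclusion holds for any fixed set $\mathcal T$ of unit vectors if $M\ge C\epsilon^{-4}w^2(\mathcal T)$.

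Note that $K\log(eN/K)\ge\log N$. For fixed $\epsilon$ and $\delta$, rounding the sparse measurement count up to a multiple of the smallest allowed $L$ therefore costs only a constant factor.

### C. Reconstruction

Let $s_m$ be the observed phases, written as unit-modulus numbers. We say that $\mathbf s$ is *$\tau$-consistent* with $\mathbf x$ if
$$\sum_m\big||z_m|s_m-z_m\big|\le\tau\sum_m|z_m|,\qquad \mathbf z=\mathbf{Ax}. \tag{3}$$
Thus $\tau$ bounds the magnitude-weighted mean phase error. Condition (3) holds if every phase is wrong by at most $\tau$. It also covers noise added before the phase is taken, because
$$z'=|z'|s\quad\Longrightarrow\quad\big||z|s-z\big|\le2|z-z'|. \tag{4}$$

Signals belong to $\mathbb F^N$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Given a norm $f$ on $\mathbb F^N$, we solve
$$\begin{aligned}\widehat{\mathbf x}\in\arg\min_{\mathbf u\in\mathbb F^N}\ &f(\mathbf u)\\
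\text{s.t. }&\frac1M\sum_m\Re\{\bar s_m(\mathbf{Au})_m\}=1,\\
&\frac1M\sum_m|\Im\{\bar s_m(\mathbf{Au})_m\}|\le2\tau .\end{aligned} \tag{5}$$
For $\tau=0$ and $f=\|\cdot\|_1$, this is the program of [3] without its positivity constraints. The true signal satisfies those constraints, so our exact recovery results apply to that program as well.

**Theorem 3.3:** Let $\mathbb F=\mathbb R$, or let $\mathbb F=\mathbb C$ and $E|g|^4>1$. Suppose
$$L\ge C\log(N/\delta),\qquad M\ge C\big(K\log(eN/K)+\log^2(1/\delta)\big).$$
With probability at least $1-\delta$, the following holds for every unit $\mathbf x\in\mathbb F^N$, every $\tau\in[0,c]$ and every $\mathbf s$ that is $\tau$-consistent with $\mathbf x$. Each solution of (5) with $f=\|\cdot\|_1$ satisfies
$$\left\|\frac{\widehat{\mathbf x}}{\|\widehat{\mathbf x}\|_2}-\mathbf x\right\|_2\le C\left(\tau+\frac{\sigma_K(\mathbf x)}{\sqrt K}\right).$$

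In particular, noiseless phases recover every $K$-sparse signal exactly, within a positive factor. The same ensemble works for other signal models.

**Theorem 3.4:** Let $\mathbb F$, $g$ and $L$ be as in Thm. 3.3. Fix a norm $f$ and a set $\mathcal X\subset\mathbb F^N$ of unit vectors. Let $\mathcal T$ consist of $\mathcal X$ and all unit $\mathbf v\in\mathbb F^N$ such that $f(\mathbf x+\beta\mathbf v)\le f(\mathbf x)$ for some $\mathbf x\in\mathcal X$ and $\beta>0$. Suppose
$$M\ge C\big(w^2(\mathcal T)+\log^2(1/\delta)\big).$$
With probability at least $1-\delta$, for all $\mathbf x\in\mathcal X$, all $\tau\in[0,c]$ and all $\mathbf s$ that are $\tau$-consistent with $\mathbf x$, each solution of (5) satisfies $\big\|\widehat{\mathbf x}/\|\widehat{\mathbf x}\|_2-\mathbf x\big\|_2\le C\tau$.

This includes sparsity in any fixed orthonormal basis, with no incoherence assumption, and low-rank matrices.

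The condition $E|g|^4>1$ is needed for complex signals. Without it, all entries of $\mathbf A$ have unit modulus. Each measurement of $(e^{i\theta},e^{-i\theta},0,\dots,0)$ then stays on one line through the origin as $\theta$ varies, so finitely many phases cannot determine $\theta$.

### D. Necessary Numbers of Measurements and Masks

If (5), with $\tau=0$ and $f=\|\cdot\|_1$, recovers all real $K$-sparse signals, then so does basis pursuit from the $2M$ real linear measurements. For $K\ge2$ this requires $M\ge cK\log(N/(CK))$ [2, Thm. 10.11]. The number of masks has a matching lower bound too, even for deterministic designs with unlimited $M$.

**Theorem 3.5:** Let $\mathbf A$ have entries $a_{mn}=g_{\ell_mn}h_{mn}$, with $L$ arbitrary complex masks, arbitrary $M$, and $|h_{mn}|=1$. The following hold for $N\ge N_0$, where $N_0$ and $c$ are absolute constants.

(a) If $\mathbf A$ is a $10^{-5}$-stable angle embedding of the real 2-sparse signals, then $L\ge c\log N$.

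(b) Let $h_{mn}=e^{i\omega_mn}$ for arbitrary real $\omega_m$, and let $\Lambda\ge2$. Suppose that, for every $\tau\ge0$, any two real unit 5-sparse signals that are $\tau$-consistent with the same $\mathbf s$ are within $\ell_2$ distance $\Lambda\tau$. Then $L\ge c\log N/\log\Lambda$.

For $K\ge5$, the conclusion of Thm. 3.3 implies the stability assumed in (b), with constant $\Lambda$.

## IV. Proofs

We sometimes obtain failure probability $C\delta$. Rescaling $\delta$ then changes only the constants.

### A. Uniform Concentration: Proof of Theorem 3.1

Write $X_n=(x_n,x_n')\in\mathbb C^2$, so that $\sum_n|X_n|^2\le2$, and apply $Z$ componentwise. On $\mathbb C^2$ we use the real inner product $U\cdot W=\Re(U^HW)$.

For an array $U=(U_{\ell t})$, let $\langle U\rangle$ be its average over $(\ell,t)$, let $\|U\|^2=\langle|U|^2\rangle$, and put $\widehat U_{\ell n}=N^{-1}\sum_t\bar h_{tn}U_{\ell t}$. Orthogonality of $\mathbf H$ gives, for any sequence $Y=(Y_n)$ in $\mathbb C^2$,
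$$\sum_{\ell,n}|\widehat U_{\ell n}|^2=L\|U\|^2,\qquad
\langle U\cdot Z(Y)\rangle=\frac1L\Re\sum_{\ell,n}g_{\ell n}\widehat U_{\ell n}^HY_n. \tag{6}$$
Hence, with $U$ held fixed, the gradient with respect to the masks satisfies
$$\big|\nabla_g\langle U\cdot Z(Y)\rangle\big|\le L^{-1/2}\|U\|\max_n|Y_n|. \tag{7}$$
Also, $\|Z(Y)\|^2=\sum_n|Y_n|^2L^{-1}\sum_\ell|g_{\ell n}|^2$. By (T1), a union bound over $n$ and $\lambda\le L$, with probability at least $1-\delta/2$,
$$\|Z(Y)\|\le C_1\|Y\|_2\quad\text{for all }Y. \tag{8}$$

*Step 1: discretizing and ordering.* On (8), both $F_\phi$ and $EF_\phi$ are $C$-Lipschitz in $X$. Round all real coordinates toward zero, to multiples of $1/(NL)$. This changes both functions by at most $C/L$, so it suffices to consider such grid points.

Order the indices by decreasing $|X_n|$. For $0\le j\le J=\lfloor\log_2N\rfloor$, let $I_j$ contain the indices with ranks in $[2^j,2^{j+1})$, and let $S_j=I_0\cup\dots\cup I_j$. Define
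$$a_j^2=\sum_{n\in I_j}|X_n|^2,\qquad b_j=\max_{n\in I_j}|X_n|,\qquad \alpha_j=2^{j/2}b_j .$$
Then $a_j\le\alpha_j$, and $\alpha_j^2\le2a_{j-1}^2$ for $j\ge1$. Therefore
$$\sum_j\alpha_j^2\le6,\qquad\sum_j\alpha_j\le C\sqrt\lambda. \tag{9}$$

Let $\Sigma_j=\sum_{n\notin S_j}X_nX_n^H$. The *level-$j$ description* of $X$ consists of the ordered indices in $S_j$, their values $X_n$, and the $2\times2$ matrix $\Sigma_j$. The entries of $\Sigma_j$ lie on a grid of step $(NL)^{-2}$, so there are at most $\exp(C2^j\lambda)$ descriptions.

For each description we will impose at most three events, each with failure probability at most $2e^{-p_j}$, where $p_j=C_22^j\lambda$. For large enough $C_2$, all these events hold together with probability at least $1-\delta/2$.

*Step 2: telescoping.* Let $\phi_j(z)=E\phi(z+\Gamma_j)$, where $\Gamma_j$ is circular complex Gaussian with covariance $\Sigma_j$. These functions obey the same bounds as $\phi$, and $\phi_J=\phi$. Let $Z_j$ be the transform of $X$ restricted to $S_j$, and set
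$$F_j=\langle\phi_j(Z_j)\rangle,\quad W_j=Z_j-Z_{j-1},\quad V_j=\nabla\phi_j(Z_j),\quad U_j=V_j-V_{j-1}.$$
These quantities depend only on the level-$j$ description and the mask entries on $S_j$.

For every $t$, we have
$$\phi_{j-1}(z)=E\phi_j\Big(z+\sum_{n\in I_j}\gamma_nh_{tn}X_n\Big), \tag{10}$$
with independent standard complex Gaussians $\gamma_n$. Since $\nabla\phi_j$ is 1-Lipschitz, it follows that
$$\|U_j\|\le\|W_j\|+a_j. \tag{11}$$

Let $E_j$ denote expectation over the mask entries on $I_j$ alone. Put
$$T_j=\langle V_{j-1}\cdot W_j\rangle,\qquad R_j=F_j-T_j,\qquad B_j=E_jF_j-F_{j-1}.$$
Since $E_jT_j=0$, for any fixed $j_0\in\{0,\dots,J\}$ we have
$$F_\phi=F_{j_0}+\sum_{j>j_0}\big[(R_j-E_jR_j)+T_j+B_j\big]. \tag{12}$$

*Step 3: the nonlinear terms.* Condition on the mask entries on $S_{j-1}$. The differential of $R_j$ with respect to those on $I_j$ is $\langle U_j\cdot dW_j\rangle$. By (7) and (11),
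$$|\nabla R_j|\le b_jL^{-1/2}(\|W_j\|+a_j).$$

For Gaussian masks, $\|W_j\|$ is $b_jL^{-1/2}$-Lipschitz and has mean at most $a_j$. Its moment norm of order $p_j$ is thus at most $a_j+Cb_j\sqrt{p_j/L}\le C\alpha_j$.

For bounded masks, $\|W_j\|\le Ca_j$ always. By Taylor's theorem, changing $g_{\ell n}$ changes $R_j$ by at most $C(|\partial_{\ell n}R_j|+|X_n|^2/L)$. The squares of these changes sum to at most $Cb_j^2a_j^2/L$.

In both cases (T2), with Markov's inequality in the first, gives
$$|R_j-E_jR_j|\le Cb_j\alpha_j\sqrt{p_j/L}\le C\alpha_j^2\sqrt{\lambda/L}$$
with the required probability. By (9), these terms sum to at most $C\sqrt{\lambda/L}$.

*Step 4: the linear terms.* Bounding each $T_j$ separately would lose a factor $\sqrt{\log N}$. Instead, we sum by parts:
$$\sum_{j>j_0}T_j=\langle V_{j_0}\cdot(Z_J-Z_{j_0})\rangle+\sum_{j>j_0}\langle U_j\cdot(Z_J-Z_j)\rangle. \tag{13}$$

Fix a level-$j$ description and condition on the mask entries on $S_j$. Let $U=U_j$, or $U=V_{j_0}$ if $j=j_0$. Define
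$$\Psi=\sup_Y|\langle U\cdot Z(Y)\rangle|,$$
where $Y$ vanishes on $S_j$ and satisfies $\|Y\|_2^2\le2$ and $\max_n|Y_n|\le b_j$. This supremum covers the remaining coordinates of every $X$ with the given description.

The mask entries outside $S_j$ are independent of $U$. By (6) and the Cauchy–Schwarz inequality,
$$E\Psi\le\sqrt2\Big(\sum_{n\notin S_j}E\Big|\frac1L\sum_\ell\bar g_{\ell n}\widehat U_{\ell n}\Big|^2\Big)^{1/2}\le\sqrt{2/L}\,\|U\|.$$
By (7), $\Psi$ is a convex $b_j\|U\|L^{-1/2}$-Lipschitz function of those entries. Thus (T1) gives, with the required probability,
$$\Psi\le C\|U\|\,\frac{1+\alpha_j\sqrt\lambda}{\sqrt L}.$$

We have $\|V_{j_0}\|\le1$, and (8) and (11) give $\|U_j\|\le C\alpha_j$. By (9), the absolute value of (13) is therefore at most
$$\frac C{\sqrt L}\Big(\sqrt\lambda+\sum_j\alpha_j+\sqrt\lambda\sum_j\alpha_j^2\Big)\le C\sqrt{\lambda/L}.$$

*Step 5: the first term and the bias.* For a fixed description, $F_{j_0}$ is an average of $L$ independent variables in $[-1,1]$. Hoeffding's inequality gives
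$$|F_{j_0}-EF_{j_0}|\le C\sqrt{2^{j_0}\lambda/L}$$
with the required probability.

For Gaussian masks, (10) shows that $B_j=0$ and $EF_\phi=EF_{j_0}$. Taking $j_0=0$ proves the theorem in this case.

For bounded masks, (1) says that $g$ and $\gamma_n$ have the same real moments up to order two. Replace the $\gamma_n$ in (10) by mask entries one at a time, as in Lindeberg's argument. Taylor's theorem gives
$$|B_j|\le C\sum_{n\in I_j}|X_n|^3\le C2^{-j/2}a_j^2 .$$
Both $|\sum_{j>j_0}B_j|$ and $|EF_\phi-EF_{j_0}|$ are then at most $C2^{-j_0/2}$, and they vanish if $j_0=J$. Taking $j_0=\min\{J,\lfloor\frac12\log_2(L/\lambda)\rfloor\}$ in (12) completes the proof. ∎

### B. Subsampling

The next lemma passes from all $LN$ coefficients to the $M$ measured ones, at a cost determined by the Gaussian width.

**Lemma 4.1:** Fix a set $\mathcal U$ of vectors with norm at most 2. Suppose $\lambda\le L$, and put $\eta=(w(\mathcal U)+\sqrt\lambda)/\sqrt M$. Each of the following holds with probability at least $1-C\delta$.

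(a) For a fixed 1-Lipschitz $\phi$ with $|\phi|\le1$, and all $\mathbf x,\mathbf x'\in\mathcal U$,
$$\Big|\frac1M\sum_m\phi\big((\mathbf{Ax})_m,(\mathbf{Ax}')_m\big)-F_\phi(\mathbf x,\mathbf x')\Big|\le C\eta .$$

(b) If $M\ge\log^2(1/\delta)$, then $\|\mathbf{Av}\|_1/M\le C_1\|\mathbf v\|_2+C\eta$ for all $\mathbf v\in\mathcal U$.

*Proof:* We may add $\mathbf 0$ to $\mathcal U$. For independent random signs $r_m$, consider the following function of the masks:
$$\mathcal R=E_{t,r}\sup_{\mathbf v\in\mathcal U}\Big|\sum_mr_m(\mathbf{Av})_m\Big|.$$
The inner sum equals $\sum_n\zeta_nv_n$, where
$$\zeta_n=\sum_\ell g_{\ell n}c_{\ell n},\qquad c_{\ell n}=\sum_{m:\ell_m=\ell}r_mh_{t_mn}.$$

Let $\rho_n=(\sum_\ell|c_{\ell n}|^2)^{1/2}$. For fixed frequencies, $E\rho_n^2=M$, and $\rho_n$ is a convex $\sqrt{M/L}$-Lipschitz function of the signs. By (T1),
$$E\max_n\rho_n\le\sqrt M+C\sqrt{M\log N/L}\le C\sqrt M .$$
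Given the frequencies and signs, the $\zeta_n$ are independent and centered, with subgaussian norms at most $C\rho_n$. Hence (T3) gives $E\mathcal R\le C\sqrt M\,w(\mathcal U)$. Moreover, $\mathcal R$ is convex in the masks, with Lipschitz constant at most $2E\max_n\rho_n$. By (T1), $\mathcal R\le CM\eta$ with probability at least $1-\delta$.

Condition on such masks. The sample average in (a) has mean $F_\phi$, and (T4) bounds its uniform deviation by $C(\mathcal R/M+\sqrt{\lambda/M})$. This proves (a).

For (b), apply (T3), (T1) and a union bound over the $LN$ pairs $(\ell,t)$. With probability at least $1-\delta$,
$$\sup_{\mathbf v\in\mathcal U}\max_{\ell,t}|Z_{\ell t}(\mathbf v)|\le C(w(\mathcal U)+\sqrt\lambda)=C\eta\sqrt M.$$
Condition also on this event and on (8). Then $\|\mathbf{Av}\|_1$ has mean at most $C_1M\|\mathbf v\|_2$, and the variances of its terms sum to at most $CM$. By (T4), its uniform deviation is at most
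$$C\big(\mathcal R+\sqrt{M\lambda}+\eta\sqrt M\log(1/\delta)\big)\le CM\eta .\qquad∎$$

### C. Embedding: Proof of Theorem 3.2

We may assume the signals have unit norm. For $z,z'\in\mathbb C$ and uniform $\theta\in[0,2\pi)$, put $r=\Re(e^{i\theta}z)$ and $r'=\Re(e^{i\theta}z')$. Define
$$D^-(z,z')=P_\theta(rr'<0),\qquad D^+(z,z')=P_\theta(rr'\le0).$$
The absolute phase difference of $z$ and $z'$, divided by $\pi$, lies between $D^-$ and $D^+$, even if $z$ or $z'$ vanishes.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let
$$\begin{aligned}\phi^-&=E_\theta\big[\psi(r/\epsilon)\psi(-r'/\epsilon)+\psi(-r/\epsilon)\psi(r'/\epsilon)\big],\\
\phi^+&=1-E_\theta\big[\psi(r/\epsilon)\psi(r'/\epsilon)+\psi(-r/\epsilon)\psi(-r'/\epsilon)\big].\end{aligned}$$
Then $\phi^-\le D^-\le D^+\le\phi^+$, and the derivatives of $\phi^\pm$ of order $k\le2$ are bounded by $C\epsilon^{-k}$.

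For $(z,z')=(Z_{\ell t}(\mathbf x),Z_{\ell t}(\mathbf x'))$, the variables $r,r'$ are jointly Gaussian, with variance $1/2$ and correlation $\Re\langle\mathbf x,\mathbf x'\rangle$. Their signs differ with probability $d_\angle(\mathbf x,\mathbf x')$. The smoothing matters only when $\min(|r|,|r'|)<\epsilon$, so $|EF_{\phi^\pm}-d_\angle|\le C\epsilon$.

The assumption on $L$ gives $\epsilon^{-2}\sqrt{\lambda/L}\le\epsilon$. Thm. 3.1 therefore yields, for all unit signals,
$$|F_{\phi^\pm}-d_\angle|\le C\epsilon,\qquad\text{and hence}\qquad|F_{D^\pm}-d_\angle|\le C\epsilon. \tag{14}$$

For a general set $\mathcal T$, Lemma 4.1(a) transfers the first bound to the sample averages, with error $C\eta/\epsilon\le C\epsilon$.

For sparse signals, fix the masks and $\theta$. On each support of size $K$, the functions $(\ell,t)\mapsto\Re(e^{i\theta}Z_{\ell t}(\mathbf x))$ form a real space of dimension at most $2K$. They have at most $(Cq/K)^{2K}$ sign patterns on $q\ge2K$ points. Each of the classes $\{rr'<0\}$ and $\{rr'\le0\}$ thus has at most
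$$(eN/K)^{2K}(Cq/K)^{4K}$$
traces on $q$ points, and so has VC dimension at most $CK\log(eN/K)$.

Apply the expectation bound in (T4), average over $\theta$, and then apply the concentration bound in (T4). With probability at least $1-C\delta$, the sample averages of $D^\pm$ differ from $F_{D^\pm}$ by at most
$$C\sqrt{(K\log(eN/K)+\lambda)/M}\le C\epsilon .$$
In both cases, (14) gives $|d_{\mathbf A}-d_\angle|\le C\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

### D. Reconstruction: Proofs of Theorems 3.3 and 3.4

Define the seminorm
$$Q_{\mathbf s}(\mathbf v)=\frac1M\sum_m|\Im\{\bar s_m(\mathbf{Av})_m\}|+\Big|\frac1M\sum_m\Re\{\bar s_m(\mathbf{Av})_m\}\Big|.$$

**Lemma 4.2:** Let $\mathbb F$, $g$ and $L$ be as in Thm. 3.3. Fix a set $\mathcal T\subset\mathbb F^N$ of unit vectors, and suppose $M\ge C(w^2(\mathcal T)+\log^2(1/\delta))$. With probability at least $1-\delta$, for all $\mathbf x,\mathbf v\in\mathcal T$, all $\tau\le c$ and all $\mathbf s$ that are $\tau$-consistent with $\mathbf x$,
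$$c\le\|\mathbf{Ax}\|_1/M\le C,\qquad Q_{\mathbf s}(\mathbf v)\ge c .$$

*Proof:* Let $\mathcal U=\{\mathbf v-\beta\mathbf x:\mathbf v,\mathbf x\in\mathcal T,\ \beta\in[-1,1]\}$, so that $w(\mathcal U)\le2w(\mathcal T)$. Enlarging the constants in the hypotheses makes both $\eta$ and $\lambda/L$ smaller than any prescribed constant. By Thm. 3.1 and Lemma 4.1(a), the sample averages of the two test functions below are then uniformly as close to their expectations as we require.

Write $z=Z_{\ell t}(\mathbf x)$ and $z'=Z_{\ell t}(\mathbf v)$. Their moments of each fixed order are uniformly bounded.

The first test function is $|z|^2/(1+|z|^2)\le|z|$. By Cauchy–Schwarz, its expectation is at least $1/(1+E|z|^4)$. Together with Lemma 4.1(b), this gives a constant $c_1>0$ such that
$$\frac{\|\mathbf{Ax}\|_1}M\ge c_1\quad(\mathbf x\in\mathcal T),\qquad
\frac{\|\mathbf{Au}\|_1}M\le C_1\|\mathbf u\|_2+\frac{c_1}{16}\quad(\mathbf u\in\mathcal U). \tag{15}$$
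This proves the first claim.

Now write $\mathbf v=\beta\mathbf x+\mathbf u$ with $\beta=\Re\langle\mathbf x,\mathbf v\rangle$, so that $\|\mathbf u\|_2^2=1-\beta^2$. Let $u_0=\min\{1/2,c_1/(16C_1)\}$ and assume $\tau\le1/2$.

Suppose first that $\|\mathbf u\|_2\le u_0$. Then $|\beta|\ge1/2$. By (3),
$$\sum_m\Re\{\bar s_m(\mathbf{Ax})_m\}\ge(1-\tau)\|\mathbf{Ax}\|_1. \tag{16}$$
By (15), the second term of $Q_{\mathbf s}(\mathbf v)$ is at least $c_1/4-c_1/8=c_1/8$.

Suppose next that $\|\mathbf u\|_2>u_0$. With $\xi_n=g_{\ell n}h_{tn}$, we have
$$\Im(\bar zz')=\sum_{n,k}P_{nk}\bar\xi_n\xi_k,\qquad P_{nk}=\frac{\bar x_nv_k-\bar v_nx_k}{2i}.$$
The matrix $P$ is Hermitian, and
$$\|P\|_F^2=\tfrac12\big(1-\Re(\langle\mathbf x,\mathbf v\rangle^2)\big)\ge\tfrac12\|\mathbf u\|_2^2.$$
Independence and (1) give
$$E\,(\Im(\bar zz'))^2=(\operatorname{tr}P)^2+\sum_{n\ne k}|P_{nk}|^2+(E|g|^4-1)\sum_nP_{nn}^2 .$$
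For real signals the diagonal of $P$ vanishes, and for complex signals we assumed $E|g|^4>1$. In both cases the expectation is at least a constant $c_2>0$.

Let $\chi:\mathbb C\to[0,1]$ be a smooth cutoff, equal to 1 for $|z|\le R/2$ and to 0 for $|z|\ge R$. The second test function is
$$\phi(z,z')=(\Im(\bar zz'))^2\chi(z)\chi(z').$$
Bounded sixth moments give $E\phi\ge c_2-C/R^2$. Fix $R$ so that this is at least $c_2/2$. We may then require the sample average of $\phi$ to be at least $c_2/4$.

For every unit-modulus $s$,
$$\phi(z,z')\le R^3\Big(|\Im(\bar sz')|+\big||z|s-z\big|\Big).$$
Average this inequality over the measurements and use (3) and (15). The first term of $Q_{\mathbf s}(\mathbf v)$ is at least $c_2/(4R^3)-C\tau$, which is bounded below for small $\tau$. ∎

To prove the theorems, take $\mathbf x\in\mathcal T$ and let
$$\mathbf x^\star=\frac{\mathbf x}{M^{-1}\sum_m\Re\{\bar s_m(\mathbf{Ax})_m\}}.$$
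By (16) and Lemma 4.2, this is a positive multiple of $\mathbf x$ with $c\le\|\mathbf x^\star\|_2\le C$. By (3) and (16), its imaginary residual in (5) is at most $\tau/(1-\tau)\le2\tau$, so it is feasible.

Consequently $\mathbf d=\widehat{\mathbf x}-\mathbf x^\star$ satisfies
$$Q_{\mathbf s}(\mathbf d)\le4\tau,\qquad f(\mathbf x^\star+\mathbf d)\le f(\mathbf x^\star).$$
The normalized reconstruction error is at most $2\|\mathbf d\|_2/\|\mathbf x^\star\|_2\le C\|\mathbf d\|_2$. We may assume $\mathbf d\ne\mathbf 0$.

In Thm. 3.4, $\mathbf d/\|\mathbf d\|_2$ lies in $\mathcal T$ by definition. Lemma 4.2 gives $\|\mathbf d\|_2\le C\tau$, as required.

For Thm. 3.3, let $\mathcal T$ be the unit vectors in $\mathbb F^N$ with $\ell_1$ norm at most $4\sqrt K$. If $\sigma_K(\mathbf x)>\sqrt K$, the claimed bound is trivial. Otherwise $\mathbf x\in\mathcal T$. Splitting $\|\mathbf x^\star+\mathbf d\|_1\le\|\mathbf x^\star\|_1$ over the $K$ largest entries of $\mathbf x$ and the rest gives
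$$\|\mathbf d\|_1\le2\sqrt K\|\mathbf d\|_2+2\sigma_K(\mathbf x^\star).$$
Thus either $\|\mathbf d\|_2\le\sigma_K(\mathbf x^\star)/\sqrt K\le C\sigma_K(\mathbf x)/\sqrt K$, or $\mathbf d/\|\mathbf d\|_2\in\mathcal T$ and $\|\mathbf d\|_2\le C\tau$. ∎

### E. Lower Bounds: Proof of Theorem 3.5

Let $\mathbf e_n$ denote the canonical basis vectors.

*Part (a).* Let $\epsilon=10^{-5}$. Call measurement $m$ *good* for $n\ne1$ if
$$a_{m1}\ne0\quad\text{and}\quad\epsilon/2<|a_{mn}/a_{m1}|<2/\epsilon.$$
At most a fraction $9\epsilon$ of the measurements are not good for a given $n$:

- Comparing $\mathbf e_1$ with $-\mathbf e_1$ shows that $a_{m1}=0$ for a fraction at most $\epsilon$.
- If the ratio is at least $2/\epsilon$, the phases of $\mathbf e_1\pm\epsilon\mathbf e_n$ differ by more than $\pi/2$. These two signals have $d_\angle\le\epsilon$, so this happens for a fraction at most $4\epsilon$.
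- The signals $\mathbf e_n\pm\epsilon\mathbf e_1$ give the same bound for ratios at most $\epsilon/2$.

Goodness and the modulus of the ratio depend on $m$ only through its mask. Color each $n\ne1$ by recording, for each mask in use, either "not good" or $\lfloor\log_{1.01}|a_{mn}/a_{m1}|\rfloor$. There are at most $C^L$ colors.

If $N-1>2C^L$, three indices share a color, and hence share their good measurements. For each pair $n,k$ among them, compare $\mathbf e_n$ with $\mathbf e_n+\theta\mathbf e_k$, where $\theta=0.01$. At a good measurement, $\rho=a_{mk}/a_{mn}$ has modulus at most $1.01$, so
$$|\angle(1+\theta\rho)|\le\frac{\theta|\Im\rho|}{1-\theta|\rho|}\le1.03\,\theta\,|\sin\angle\rho|.$$
The three absolute sines sum to half the perimeter of a triangle inscribed in the unit circle, which is at most $3\sqrt3/2$. Adding the three embedding inequalities yields
$$3\arctan\theta-3\pi\epsilon\le2.68\,\theta+27\pi\epsilon,$$
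which is false. Therefore $N-1\le2C^L$.

*Part (b).* Stability implies $\mathbf A\ne\mathbf 0$. Scale $\mathbf A$ so that its largest column $\ell_1$ norm is 1, attained at index $k$.

Let $\mathbf u$ be a real unit 4-sparse vector with $u_k=0$. The phases of $\mathbf A(\mathbf e_k+\mathbf u)$ are exact for $(\mathbf e_k+\mathbf u)/\sqrt2$. By (4), they are also $2\|\mathbf{Au}\|_1$-consistent with $\mathbf e_k$. These two signals are more than $1/2$ apart, so
$$\|\mathbf{Au}\|_1\ge1/(4\Lambda). \tag{17}$$

Let $\vartheta=1/(50\Lambda^2)$. Discard unused masks and equip $\mathbb C^L$ with the norm $G\mapsto\sum_m|G_{\ell_m}|$. The vectors $(g_{\ell n})_\ell$ lie in its unit ball. By a volume argument, that ball can be partitioned into at most $(C/\vartheta^2)^{2L}$ sets of diameter at most $\vartheta^2$.

Suppose that one set contains the vectors of more than $3\sqrt N$ indices other than $k$. These indices form more than $2N$ pairs. Two distinct pairs therefore have equal sums, $n_1+n_2=n_3+n_4=2\nu$, and they are necessarily disjoint. Consider
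$$\mathbf x_\theta=\frac{\cos\theta}{\sqrt2}(\mathbf e_{n_1}+\mathbf e_{n_2})+\frac{\sin\theta}{\sqrt2}(\mathbf e_{n_3}+\mathbf e_{n_4}).$$
Replace the four mask vectors by that of $n_1$. This changes $\mathbf{Ax}_\theta$ by at most $2\vartheta^2$ in $\ell_1$ norm, and produces a vector of the form
$$\widetilde z_m(\theta)=g_{\ell_mn_1}e^{i\omega_m\nu}\,q_m\cos(\theta-\theta_m),\qquad0\le q_m\le2 .$$

For uniform $\theta$, the cosine has a zero in $[\theta,\theta+\vartheta]$ with probability $\vartheta/\pi$. When it does, $|\widetilde z_m(\theta+\vartheta)|\le2\vartheta|g_{\ell_mn_1}|$. We can thus fix $\theta$ so that these coordinates of $\widetilde{\mathbf z}(\theta+\vartheta)$ have total magnitude at most $\vartheta^2$. All other coordinates have the same phase as in $\widetilde{\mathbf z}(\theta)$.

Let $\mathbf s$ be the phases of $\widetilde{\mathbf z}(\theta)$. By (4), the left side of (3) is at most $6\vartheta^2$ for both $\mathbf x_\theta$ and $\mathbf x_{\theta+\vartheta}$. By (17), both signals are $24\Lambda\vartheta^2$-consistent with $\mathbf s$. Stability then gives
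$$\vartheta/2\le\|\mathbf x_\theta-\mathbf x_{\theta+\vartheta}\|_2\le24\Lambda^2\vartheta^2,$$
contradicting the choice of $\vartheta$. Hence $N-1\le3\sqrt N\,(C\Lambda^4)^{2L}$, which proves the claim. ∎

## V. Discussion and Conclusion

These results settle the Fourier conjecture of [3] for guarantees that hold simultaneously over all sparse signals, once masks are allowed. Such guarantees fail without masks. With $O(\log N)$ random masks, at fixed accuracy and confidence, they hold at the Gaussian measurement rate, and no smaller order of masks gives the same accurate embedding or stability. The underlying reason is Thm. 3.1: a logarithmic number of masks controls smooth statistics of every signal, so the signal model enters only when the frequencies are subsampled.

Several questions remain. We have not optimized the factor $\epsilon^{-6}$ in the mask count of Thm. 3.2, and our lower bound addresses only its dependence on $N$. Condition (1) excludes real $\pm1$ masks. The lower bounds concern embeddings and stable recovery, and do not rule out noiseless uniqueness with fewer masks. Finally, our estimates control $\ell_1$ residuals, which suffices for convex reconstruction. We do not know whether the least-squares greedy method of [3] succeeds with the same number of masked Fourier phases.
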